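\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{times}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\EP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\Proj}{\mathbf{P}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pen}{pen}

\begin{document}

\title{Convex Extraction of Many Sparse Factors\\ under Arbitrary Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies multivariate regression in which the responses are driven by many factors, each built from its own subset of the predictors. We replace the orthogonality constraint of sparse reduced rank regression by a spectral penalty, and show that the joint choice of rank, rotation and supports then becomes a convex problem. Its size is polynomial in the data dimensions and in the number of candidate supports for \emph{one} factor. For sub-Gaussian noise with a known scale bound, the estimator satisfies an oracle inequality with leading constant one, with no condition on the design or on the strength and separation of the factors. With $m$ responses, $p$ predictors, and $r$ factors of $k$ variables each whose response directions are orthogonal or well conditioned, the risk is of order $r\{m+k\log(ep/k)\}$. This is the minimax rate for orthonormal designs. The cost is $p^{O(k)}$ times a polynomial, whatever the value of $r$, whereas exhaustive search visits about $p^{kr}$ supports. Collinear directions are handled by a hierarchy of such programs. Under standard complexity assumptions, estimators with sparse output can avoid neither the exponent $k$ nor a polynomial dependence on the conditioning of the directions.
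\end{abstract}

\section{Introduction}
\label{sec:intro}

A large number of responses can often be explained by a moderate number of linear combinations of the predictors. Reduced rank regression \citep{And51} finds such combinations, or factors, in the model
\begin{equation}
Y=XB^*+E,\qquad Y\in\RR^{n\times m},\quad X\in\RR^{n\times p}. \label{model}
\end{equation}
The factors are easier to interpret when they involve few variables. \citet{She17} formulated this requirement in two ways. In \emph{selective} reduced rank regression, the coefficient matrix has rank $r$ and $J$ nonzero rows. In \emph{sparse} reduced rank regression, it has the form $SV^\tran$, where the columns $s_1,\ldots,s_r$ of $S$ are sparse and the columns $v_1,\ldots,v_r$ of $V$ are orthonormal. Each factor $Xs_i$ then has its own support. We call $v_i$ the direction of the $i$th factor.

For the selective model, \citet{She17} proved that a predictive information criterion achieves the error rate $(J+m-r)r+J\log(ep/J)$ for every design. That paper also argued that factors should be estimated jointly, since extracting them one after another may be suboptimal. However, the guarantee concerns the global minimizer of a combinatorial criterion, and the algorithms are only shown to reach coordinatewise minima. No error bound was given for the sparse model. There, a direct search for $r$ factors of $k$ variables each runs over about $p^{kr}$ supports, and leaves a nonconvex problem in $V$ for each of them.

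Other work obtains computable estimators by restricting the problem. Penalized singular value decompositions, sequential extraction and two-stage projection have been studied by \citet{Chen12}, \citet{Mishra17}, \citet{Uematsu19} and \citet{Ma20}. Their guarantees require eigenvalue conditions on $X$, together with lower bounds on the singular values of the signal or on the gaps between them. \citet{Bach08} and \citet{Richard14} built convex norms from sparse factorizations, but we will see that norms of this kind can lose a factor of nearly $n$ under a collinear design. For a single response and an arbitrary design, finding an accurate sparse fit is intractable \citep{ZWJ14,FKT15}, although positive results are available when the support is drawn at random \citep{CMS25}.

It is therefore natural to expect that, for an arbitrary design, the cost of optimal estimation grows exponentially with the total number of selected variables. We show that this is false when the directions are not close to collinear. \emph{Estimating many sparse factors at the optimal rate is then no harder, up to a polynomial, than optimizing over a single one.}

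There are three main results. First, we give a convex criterion that chooses the rank, the rotation and all the supports together. It satisfies an oracle inequality with leading constant one for every design. Second, we derive rates for both of the models above. The sparse model is estimated at the minimax rate at cost $p^{O(k)}$. The selective model is estimated at cost $p^{O(J-r+1)}$, within a logarithmic factor of the rate of \citet{She17}, if the nonzero singular values of the row-normalized coefficient matrix are comparable. Third, we reduce the computation to one-component sparse principal component analysis, round the solution to a small number of sparse factors, and prove complexity lower bounds for estimators with sparse output. To our knowledge, these are the first rate-optimal guarantees for sparse reduced rank regression that hold for every design at a cost polynomial in the number of factors.

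The closest precedent is in array processing. For noiseless data, a coefficient matrix of full row rank can be found by testing which columns of $X$ lie in the column space of $Y$ \citep{Schmidt86}, and at rank $r$ only $J-r$ indices have to be found by other means \citep{DE12,KLY12,LBJ12}. The idea that a high rank shortens the search comes from this literature. Its guarantees for noisy data concern support recovery, and require conditions on the design and an accurately estimated signal subspace. We require neither.

We use the following notation. For a matrix $M$, $\|M\|_F$, $\|M\|_2$ and $r(M)$ are its Frobenius norm, spectral norm and rank. The orthogonal projection onto its column space is $\Proj_M$, and $\Proj_M^\perp=I-\Proj_M$. If $M$ is symmetric, $\tr(M)_+$ is the sum of its positive eigenvalues. For $T\subset[p]=\{1,\ldots,p\}$, $X_T$ consists of the columns of $X$ indexed by $T$. The set of $m\times r$ matrices with orthonormal columns is $\OO^{m\times r}$. A vector is $k$-sparse if it has at most $k$ nonzero entries. The letters $C$ and $c$ denote positive constants whose values may change from line to line.

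\section{Joint Extraction as a Convex Problem}
\label{sec:convex}

\subsection{A convex criterion}

Throughout, $X$ is fixed and the noise in \eqref{model} is sub-Gaussian in the sense that
\[
\EE\exp\langle E,M\rangle\le \exp(\sigma^2\|M\|_F^2/2),\qquad M\in\RR^{n\times m},
\]
for a known $\sigma>0$. The entries of $E$ may be dependent.

Let $\cT$ be a list of nonempty subsets of $[p]$, the candidate supports for one factor. A \emph{factorization} is a pair of matrices $(S,W)$, with $p$ and $m$ rows and the same number of columns. Its columns are partitioned into blocks $(S_T,W_T)$, $T\in\cT$, such that the rows of $S_T$ outside $T$ vanish. A block may have any number of columns, including none. The associated coefficient matrix is $B=SW^\tran=\sum_T S_TW_T^\tran$.

We measure the complexity of a factorization by
\[
\pen(W)=\sum_{T\in\cT}\bigl(\alpha_T\|W_T\|_F^2+\beta_T\|W_T\|_2^2\bigr),
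\]
where the charges $\alpha_T$ and $\beta_T$ satisfy
\begin{equation}
\alpha_T\ge m+r(X_T),\qquad \beta_T\ge 0,\qquad \sum_{T\in\cT}e^{-\alpha_T-\beta_T}\le e^{-m}/p. \label{charges}
\end{equation}
If $W$ has orthonormal columns, every factor pays $\alpha_T$ for its degrees of freedom, and every support in use pays $\beta_T$ once for having been selected. This is the additive form of the criterion of \citet{She17}.

We do not constrain $W$ to be orthonormal. Instead we minimize
\begin{equation}
F(S,W)=\|Y-XSW^\tran\|_F^2+\tfrac12 D(S,W)+A\sigma^2\pen(W), \label{crit}
\end{equation}
where $A$ is a constant and
\[
D(S,W)=\tr\bigl\{XS(I-W^\tran W)S^\tran X^\tran\bigr\}_+=\tr\bigl\{X(SS^\tran-BB^\tran)X^\tran\bigr\}_+ .
\]
The term $D$ vanishes when $W^\tran W\succeq I$, and in particular when $W$ is orthonormal. Our estimator is $\hat B=\hat S\hat W^\tran$, where $(\hat S,\hat W)$ is any measurable choice of factorization with $F(\hat S,\hat W)\le\inf F+\sigma^2$.

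\begin{lemma}\label{lem:convex}
For every design, $F$ depends on $(S,W)$ only through the Gram matrices
\[
\Gamma_T=\begin{pmatrix}S_TS_T^\tran& S_TW_T^\tran\\ W_TS_T^\tran& W_TW_T^\tran\end{pmatrix},\qquad T\in\cT .
\]
The matrix $B$ is linear in $(\Gamma_T)$, and $F-\|XB\|_F^2/2$ is convex in $(\Gamma_T)$.
\end{lemma}

After the predictors outside $T$ are deleted, $\Gamma_T$ ranges over all positive semidefinite matrices of order $|T|+m$. So \eqref{crit} is a convex problem with one semidefinite block for each candidate support. Neither the number of factors nor any combination of supports enters its size.

We use three choices of charges. Each satisfies \eqref{charges}, because $\binom pk\le(ep/k)^k$ and $k\log(ep/k)\ge\max\{k,\log(ep)\}$ for $1\le k\le p$.
\begin{itemize}
\item[(a)] For any list, take $\alpha_T=m+r(X_T)$ and $\beta_T=3|T|\log(ep/|T|)$.
\item[(b)] For any list, take $\alpha_T=m+r(X_T)$ and $\beta_T=\log(p|\cT|)$.
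\item[(c)] For $1\le K\le p$, let $\cT$ consist of all sets of size $K$, and take $\beta_T=0$ and
\[
\alpha_T=\lambda_K=m+2K\log(ep/K).
\]
We call the result the \emph{level-$K$ estimator}.
\end{itemize}

The criterion has several antecedents. When $n=m=p=1$ and $X=1$, minimizing the last two terms of \eqref{crit} over factorizations of a scalar $\theta$ gives $\lambda|\theta|-\theta^2/2$ for $|\theta|<\lambda$ and $\lambda^2/2$ otherwise, for a suitable $\lambda$. This is the hard-thresholding penalty used in the proofs of \citet{She17}. The same penalty appears in relaxations of sparsity alone \citep{Dong15} and of rank alone \citep{LO16}; see also \citet{BCP23}. Obtaining convexity by leaving the number of columns free is an idea of \citet{Bach08}. Keeping part of the curvature of the loss, in order to get leading constant one, is borrowed from $Q$-aggregation \citep{DRZ12}. The new element is the term $D$, which couples all the supports through one positive part.

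\subsection{Oracle inequalities}

\begin{theorem}\label{thm:oracle}
There is a universal constant $A_0$ such that the following holds for $A\ge A_0$. Let $X$ and $B^*$ be arbitrary, and let the charges satisfy \eqref{charges}. Then, for every nonrandom factorization $(S,W)$ and $B=SW^\tran$,
\begin{align}
&\EE\Bigl\{\|X\hat B-XB^*\|_F^2+\tfrac18\|\Proj_{XB}^\perp X\hat S\|_F^2+\tfrac12A\sigma^2\pen(\hat W)\Bigr\}\notag\\
&\qquad\le\|XB-XB^*\|_F^2+\tfrac12D(S,W)+A\sigma^2\pen(W)+4\sigma^2m\,r(B)+C\sigma^2. \label{oracle}
\end{align}
\end{theorem}

From now on $A\ge A_0$ is fixed, and $C$ may depend on $A$.

The proof needs no design condition for the following reason. The noise inside the column space of $XB$ has at most $m\,r(B)$ degrees of freedom, which is affordable. The noise outside that space acts on $\hat B$ only through $\Proj_{XB}^\perp X\hat S$, the part of the estimated factors that leaves it. Under a collinear design, individual factors could leave the space by a large amount and cancel each other in the fit. A restricted eigenvalue condition is the usual way to exclude this. Here it is excluded by the inequality
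\begin{equation}
\|\Proj^\perp X\hat S\|_F^2\le D(\hat S,\hat W)+\|\Proj^\perp X\hat B\|_F^2, \label{key}
\end{equation}
which holds for every orthogonal projection $\Proj$, and so for the unknown $\Proj_{XB}$.

The next result makes the bound explicit for groups of factors that share a support.

\begin{corollary}\label{cor:groups}
Let $B=\sum_{g=1}^G S_gV_g^\tran$, where $G\ge1$, $V_g\in\OO^{m\times r_g}$, $r_g\ge1$, and the nonzero rows of $S_g$ lie in some $T_g\in\cT$. Let $V=(V_1,\ldots,V_G)$, and suppose that the smallest eigenvalue $\mu$ of $V^\tran V$ is positive. Then
\begin{equation}
\EE\|X\hat B-XB^*\|_F^2\le\|XB-XB^*\|_F^2+\frac{C\sigma^2}{\mu}\sum_{g=1}^G(\alpha_{T_g}r_g+\beta_{T_g}). \label{groups}
\end{equation}
\end{corollary}

The estimator uses no knowledge of $G$, of the ranks $r_g$ or of $\mu$. The number $\mu$ depends only on the angles between the directions of different groups. The factors $XS_g$ may overlap, be nearly parallel, have equal or very unequal sizes, or lie below the noise level.

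With $G=1$ we have $\mu=1$. Taking all subsets as the list, with charges (a), then gives the prediction bound of \citet[Theorem 2]{She17}, with the constant in front of the approximation error reduced to one.

\section{Sparse and Selective Reduced Rank Regression}
\label{sec:rates}

\subsection{Sparse factors}

Let $\mathcal S(r,k)$ be the set of matrices $SV^\tran$ with $V\in\OO^{m\times r}$ and with $k$-sparse columns in $S\in\RR^{p\times r}$.

\begin{theorem}\label{thm:sparse}
Let $1\le k\le p$ and $1\le r\le\min(m,p)$.

(i) For every design, the level-$k$ estimator satisfies
\[
\sup_{B^*\in\mathcal S(r,k)}\EE\|X\hat B-XB^*\|_F^2\le C\sigma^2r\{m+k\log(ep/k)\}.
\]
If $V$ only has unit columns and $V^\tran V\succeq\mu I$, the same bound holds with $C/\mu$ in place of $C$.

(ii) If $X^\tran X=I$ and $E$ has independent $\mathcal N(0,\sigma^2)$ entries, every estimator has maximal risk at least $c\sigma^2r\{m+k\log(ep/k)\}$ over $\mathcal S(r,k)$.
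\end{theorem}

A matrix in $\mathcal S(r,k)$ can have $J=rk$ nonzero rows. The rate of the selective model then contains the term $r^2k$, which Theorem~\ref{thm:sparse} removes. Factors with unequal supports are handled by using all sets of size at most $k$ with charges (a). If $V$ is orthonormal and $S$ has $d\ge1$ nonzero entries in total, at most $k$ in each column, then \eqref{groups} and Jensen's inequality give the rate $mr+d\log(epr/d)$.

The matrix $W^\tran W$ in the definition of $D$ cannot be dropped. Without it, the level-$k$ penalty becomes a multiple of $\inf\sum_i\|Xs_i\|_2\|w_i\|_2$. This is a factorization norm of the type used by \citet{Richard14}, and for $k=1$ it is the group lasso penalty. The following example, similar to those of \citet{DHL17} for the lasso, shows that it fails.

Let $n=p\ge3$, $m\ge2$, and let the noise have independent $\mathcal N(0,\sigma^2)$ entries. Write $e_j$ for the standard basis vectors. Take $x_1,x_2=(1-1/n)^{1/2}e_1\pm n^{-1/2}e_2$, and $x_j=e_j$ for $j\ge3$. Let the first two rows of $B^*$ be $\tau e_1^\tran$ and $\tau e_2^\tran$ and the others be zero, so that $B^*\in\mathcal S(2,1)$. Consider the minimizer of $\|Y-XB\|_F^2/2+\lambda\sum_j\|b_j\|_2$, where $b_j$ is the $j$th row of $B$. If $\lambda\le\sigma m^{1/2}/2$, the null rows alone contribute risk $c\sigma^2mn$. For a larger fixed $\lambda$, let $\tau\to\infty$. The estimation error stays bounded, so the optimality conditions force the second row of the residual to converge to $\lambda n^{1/2}(e_1-e_2)^\tran/2$. By Fatou's lemma the limiting risk is at least $\lambda^2n/2$. Thus the maximal risk is at least $c\sigma^2mn$ for every $\lambda$, while Theorem~\ref{thm:sparse} gives $C\sigma^2(m+\log n)$.

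\subsection{Collinear directions and row sparsity}

Corollary~\ref{cor:groups} says nothing when the directions are linearly dependent. Raising the level repairs this: multiplying it by $t$ discards the $t-1$ smallest eigenvalues of $V^\tran V$.

\begin{theorem}\label{thm:level}
Let $B=SV^\tran$, where $S$ has $R$ columns, each $k$-sparse, and $V\in\RR^{m\times R}$ has unit columns. Let $\mu_1\le\cdots\le\mu_R$ be the eigenvalues of $V^\tran V$. For any $t$ with $\mu_t>0$, put
\[
\rho_t=\sum_{i:\,\mu_i>0}\max(1,\mu_i/\mu_t)\le t-1+R/\mu_t .
\]
If $K\ge\min(tk,p)$, then for every design the level-$K$ estimator satisfies
\[
\EE\|X\hat B-XB^*\|_F^2\le\|XB-XB^*\|_F^2+C\sigma^2\rho_t\{m+K\log(ep/K)\}.
\]
\end{theorem}

The selective model is the case $k=1$. Suppose that $B^*$ has $J$ nonzero rows and rank $r$. Let the columns of $V$ be those rows, normalized to unit length, so that $V^\tran V$ is the matrix of cosines between them. It has $J-r$ zero eigenvalues. Let $\mu_+$ be its smallest positive eigenvalue. With $K=t=J-r+1$ we get $\rho_t=J/\mu_+$, and so
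\begin{equation}
\EE\|X\hat B-XB^*\|_F^2\le C\sigma^2\frac{J}{\mu_+}\Bigl\{m+(J-r+1)\log\frac{ep}{J-r+1}\Bigr\}. \label{selective}
\end{equation}
The $r$ positive eigenvalues sum to $J$. If they are within a constant ratio of each other, $J/\mu_+$ is of order $r$. Then \eqref{selective} is at most $C\log(ep)$ times the rate $(J+m-r)r+J\log(ep/J)$, in units of $\sigma^2$, and it is of the same order when $m\ge(J-r+1)\log(ep)$. The exponent of the search has dropped from $J$ to a multiple of $J-r+1$. This is a gain when $J-r$ is small compared with $J$, and is no gain when $r$ is much smaller than $J$.

\section{Computation}
\label{sec:comp}

\subsection{Reduction to one factor}

Problem \eqref{crit} is a semidefinite program, because
\[
D(S,W)+\|XB\|_F^2=\min\{\tr Z: Z\succeq XSS^\tran X^\tran,\ Z\succeq XBB^\tran X^\tran\}.
\]
At level $K$ it has a more compact form. Let $\mathcal K$ be the convex cone generated by the matrices $ss^\tran$ with $s$ $K$-sparse. These are the matrices of factor width at most $K$ \citep{Boman05}. The level-$K$ problem is equivalent to
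\begin{equation}
\begin{aligned}
&\min_{N,B,\Pi}\ \|Y-XB\|_F^2+\tfrac12\tr\{X(N-BB^\tran)X^\tran\}_++A\sigma^2\lambda_K\tr\Pi\\
&\mbox{subject to}\quad N\in\mathcal K,\qquad \begin{pmatrix}N&B\\B^\tran&\Pi\end{pmatrix}\succeq0 .
\end{aligned}\label{compact}
\end{equation}
All the combinatorial structure is now in $\mathcal K$, and linear optimization over a base of $\mathcal K$ is sparse principal component analysis with one component.

\begin{theorem}\label{thm:comp}
Suppose that $X$, $Y$, $\sigma$ and $A$ are rational, and that the charges are rounded up to integers.

(i) The Gram matrices of an estimator $(\hat S,\hat W)$, and hence $\hat B$, can be computed in time polynomial in $|\cT|$ and the length of the input. At level $K$ the time is $p^{O(K)}$ times a polynomial in the length of the data.

(ii) Let $K\ge2$. Suppose that an oracle maximizes $s^\tran Ms$ over $K$-sparse unit vectors, to any requested accuracy, for a given symmetric $M$. Then the level-$K$ estimator $\hat B$ can be computed in polynomial time, with an exponent that does not depend on $K$, if each call to the oracle counts as one step.
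\end{theorem}

Part (ii) bears on the choice between sequential and joint extraction. Deflation methods \citep{Mackey08} also call a one-component solver, but they keep each answer as a factor. Here the answers only serve as cutting planes for a joint problem.

\subsection{Extracting a few factors}

The solution may spread its fit over many columns of $\hat S$. A few of them can be selected by determinantal sampling, which takes polynomial time \citep{KT12}. Given a level-$K$ solution and $0<\varepsilon\le1$, put $Z=\{\varepsilon/(\sigma^2\lambda_K)\}^{1/2}X\hat S$. Draw a set $\cI$ of column indices with probability proportional to $\det(Z_\cI^\tran Z_\cI)$, where the empty determinant is one, and set
\[
\tilde B=\hat S_\cI(X\hat S_\cI)^+X\hat B .
\]
Here $^+$ denotes the Moore--Penrose inverse. The matrix $\tilde B$ consists of $|\cI|$ factors, each with at most $K$ variables. Their directions need not be orthogonal.

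\begin{theorem}\label{thm:round}
Suppose that the conditions of Theorem~\ref{thm:level} hold with $B=B^*$. Then, for every design,
\[
\EE|\cI|\le r(B^*)+C\varepsilon\rho_t,\qquad \EE\|X\tilde B-XB^*\|_F^2\le C\varepsilon^{-1}\sigma^2\rho_t\{m+K\log(ep/K)\}.
\]
\end{theorem}

For $B^*\in\mathcal S(r,k)$ we have $\rho_1=r$. So at most $(1+C\varepsilon)r$ factors are returned on average, each $k$-sparse, and the rate of Theorem~\ref{thm:sparse} is kept up to the factor $1/\varepsilon$.

\subsection{Computational limits}

Two features of our results might look removable: the exponent $K$ in the running time, and the dependence on the eigenvalues $\mu_i$. For estimators that select variables, neither is. The next theorem adapts the set cover argument of \citet{FKT15}.

Fix a constant $\gamma\ge1$, and let the noise have independent $\mathcal N(0,\sigma^2)$ entries. Say that a randomized estimator is \emph{selective with error $\delta$} over a class of matrices with $J$ nonzero rows if, for every design and every $B^*$ in the class, with probability at least $2/3$ it returns a matrix that has at most $\gamma J$ nonzero rows and squared prediction error at most $\delta$. The estimator may use $\sigma$ and the parameters of the class, and reads the data to polynomially many bits.

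\begin{theorem}\label{thm:hard}
Fix an integer $a\ge1$ and $0<\eta<1$.

(i) Under the randomized gap exponential time hypothesis, there is no estimator with running time $f(J)(np)^{o(J)}$, for any function $f$, that is selective with error $\sigma^2(np)^a$ over matrices of rank one. This holds even for $m=1$.

(ii) Unless $\mathrm{NP}\subset\mathrm{BPP}$, there is no polynomial-time estimator that, for every $\mu>0$, is selective with error $\sigma^2(npm)^a\mu^{-1+\eta}$ over matrices whose row cosine matrix has smallest eigenvalue at least $\mu$.
\end{theorem}

In the setting of (i), Theorem~\ref{thm:round} and Markov's inequality show that the rounded level-$J$ estimator is selective, for a large enough $\gamma$, with error $C\sigma^2\lambda_J$. So its exponent is optimal up to a constant. In the setting of (ii), the rounded level-one estimator with $\varepsilon=\mu$ is selective with error $C\sigma^2J\lambda_1\mu^{-2}$. So the dependence on $1/\mu$ is polynomial, but our upper and lower exponents do not match.

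\section{Unsupervised Factor Extraction}
\label{sec:unsup}

Suppose that we observe a single $n\times p$ data matrix $VS^\tran+E$. The columns of $S$ are now loadings, and the columns of $V$ are scores, normalized to unit length. After transposition this is \eqref{model} with the identity design and $n$ responses. With $\mu$ the smallest eigenvalue of $V^\tran V$, Theorem~\ref{thm:sparse} bounds the reconstruction error for $r$ components of $k$ variables by
\[
C\sigma^2\mu^{-1}r\{n+k\log(ep/k)\}.
\]
The loadings may overlap and need not be orthogonal, and no eigenvalue gap is required. If the scores are independent standard Gaussian variables, independent of $E$, the bound holds conditionally on them. For $n\ge4r$, the usual bounds on Gaussian singular values give $\mu\ge1/49$ with probability at least $1-2e^{-n/32}$.

The supports need not be small for the method to run in polynomial time; it is enough that the list be short. For instance, \citet{She17} used selective components to locate regions of interest in face images. An image with $p$ pixels has at most $p^2$ axis-parallel rectangles. If the $i$th loading is supported in an unknown rectangle $T_i$, then Corollary~\ref{cor:groups} with charges (b) gives, in polynomial time, the error
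\[
C\sigma^2\mu^{-1}\sum_{i=1}^r(n+|T_i|+\log p).
\]
For $r$ regions that tile the image and $\mu$ bounded below, this is of order $r(n+\log p)+p$. The rate obtained from the rank and the overall support alone is $r(n+p)$.

\section{Discussion}
\label{sec:discussion}

Conditions on the design serve to prevent cancellation among estimated components. When the components act on different combinations of the responses, the criterion can prevent it directly, through \eqref{key}, and remain convex. The combinatorial cost of factor extraction is then that of one factor.

The results have limits. For unstructured supports the algorithm is polynomial only when $K$ is bounded, and we have not studied its practical implementation. The noise scale must be bounded in advance, and a version in the spirit of the scale-free criterion of \citet{She17} would be useful. We have not determined the best dependence on $\mu$, and Theorem~\ref{thm:hard} does not apply to estimators with dense output.

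\appendix

\section{Proofs of Theorems}

\subsection{Proof of Theorem \ref{thm:oracle} and Corollary \ref{cor:groups}}

\begin{lemma}\label{lem:noise}
For each $T\in\cT$, let $Q_T$ be a nonrandom orthogonal projection in $\RR^n$ of rank at most $r(X_T)$. There is a universal constant $C_0$ such that, with probability at least $1-e^{-2m}p^{-2}$,
\[
\|Q_TEW\|_F^2\le C_0\sigma^2\bigl(\alpha_T\|W\|_F^2+\beta_T\|W\|_2^2\bigr)
\]
for all $T\in\cT$ and all matrices $W$ with $m$ rows.
\end{lemma}

Fix $(S,W)$, and write
\[
\Delta=X\hat B-XB,\qquad \Proj=\Proj_{XB},\qquad \hat D=D(\hat S,\hat W),\qquad U=\|\Proj^\perp X\hat S\|_F^2 .
\]
By Lemma~\ref{lem:convex}, the value of $F$ at the midpoint of the two families of Gram matrices is at most $\{F(\hat S,\hat W)+F(S,W)\}/2-\|\Delta\|_F^2/8$. It is also at least $F(\hat S,\hat W)-\sigma^2$. Hence
\[
F(\hat S,\hat W)+\tfrac14\|\Delta\|_F^2\le F(S,W)+2\sigma^2 .
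\]
Substituting $Y=XB^*+E$ gives
\begin{equation}
\|X\hat B-XB^*\|_F^2+\tfrac12\hat D+\tfrac14\|\Delta\|_F^2+A\sigma^2\pen(\hat W)\le L+2\langle E,\Delta\rangle, \label{basic}
\end{equation}
where $L=\|XB-XB^*\|_F^2+D(S,W)/2+A\sigma^2\pen(W)+2\sigma^2$.

For symmetric $M$ we have $\tr(\Proj^\perp M)\le\tr(M)_+$. Taking $M=X(\hat S\hat S^\tran-\hat B\hat B^\tran)X^\tran$ proves \eqref{key}. Since $\Proj^\perp X\hat B=\Proj^\perp\Delta$,
\begin{equation}
U\le\hat D+\|\Proj^\perp\Delta\|_F^2. \label{key2}
\end{equation}

Let $Q_T$ be the projection onto the column space of $\Proj^\perp X_T$. It is nonrandom and has rank at most $r(X_T)$. Let $\mathcal A$ be the event in Lemma~\ref{lem:noise}. The columns of $\Proj^\perp X\hat S_T$ lie in the range of $Q_T$. Therefore, on $\mathcal A$,
\begin{align*}
2\langle E,\Proj^\perp\Delta\rangle&=2\sum_T\langle Q_TE\hat W_T,\Proj^\perp X\hat S_T\rangle\\
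&\le\tfrac18U+8\sum_T\|Q_TE\hat W_T\|_F^2\le\tfrac18U+8C_0\sigma^2\pen(\hat W).
\end{align*}
Also $2\langle E,\Proj\Delta\rangle\le\|\Proj\Delta\|_F^2/4+4\|\Proj E\|_F^2$. By \eqref{key2},
\[
\tfrac12\hat D+\tfrac14\|\Delta\|_F^2\ge\tfrac14U+\tfrac14\|\Proj\Delta\|_F^2 .
\]
Let $A_0=16C_0$, and let $\Lambda$ denote the quantity inside the expectation in \eqref{oracle}. Inserting the last three bounds in \eqref{basic} gives $\Lambda\le L+4\|\Proj E\|_F^2$ on $\mathcal A$.

On $\mathcal A^c$ we use $2\langle E,\Delta\rangle\le\|\Delta\|_F^2/8+8\|\Proj_XE\|_F^2$. By \eqref{key2}, $\hat D/2+\|\Delta\|_F^2/8\ge U/8$. So $\Lambda\le L+8\|\Proj_XE\|_F^2$ there.

If $\|M\|_F=1$, then $\EE\langle E,M\rangle^2\le\sigma^2$ and $\EE\langle E,M\rangle^4\le C\sigma^4$. Hence $\EE\|\Proj E\|_F^2\le\sigma^2m\,r(B)$, and Minkowski's inequality gives $(\EE\|\Proj_XE\|_F^4)^{1/2}\le C\sigma^2mp$. By the Cauchy--Schwarz inequality,
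\[
\EE\bigl(\|\Proj_XE\|_F^2\,1_{\mathcal A^c}\bigr)\le C\sigma^2mp\cdot e^{-m}p^{-1}\le C\sigma^2 .
\]
This proves \eqref{oracle}.

For the corollary, take $S=\mu^{1/2}(S_1,\ldots,S_G)$ and $W=\mu^{-1/2}V$, and assign group $g$ to the block $T_g$. Then $W^\tran W\succeq I$, so $D(S,W)=0$. The squared spectral norm is subadditive under concatenation of columns, so $\pen(W)\le\mu^{-1}\sum_g(\alpha_{T_g}r_g+\beta_{T_g})$ even if some of the $T_g$ coincide. Since $\mu\le1$ and $\alpha_T\ge m$, this bound also absorbs the last two terms of \eqref{oracle}. \qed

\subsection{Proof of Theorem \ref{thm:sparse}}

Part (i) is Corollary~\ref{cor:groups} with $B=B^*$, $G=r$, $r_g=1$ and charges (c).

For (ii), sufficiency reduces the problem to observing $B^*$ in Gaussian white noise. First fix $V=(e_1,\ldots,e_r)$. This leaves $r$ independent problems of estimating a $k$-sparse mean in $\RR^p$. Each has minimax risk at least $c\sigma^2k\log(ep/k)$ \citep{BM01}. Minimax risks add over such products, as one sees by taking products of priors. So the risk is at least $c\sigma^2rk\log(ep/k)$, and in particular at least $c\sigma^2r$.

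Next let $m\ge2$ and fix $S=\tau(e_1,\ldots,e_r)$. We then observe $\tau V$ in white noise, where $V$ ranges over a smooth manifold of dimension $mr-r(r+1)/2\ge r(m-1)/2$. As $\tau\to\infty$, the local asymptotic minimax theorem \citep[Theorem 8.11]{vdV98} bounds the maximal risk below by $\sigma^2$ times this dimension. Averaging the two lower bounds completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:level}}

\begin{lemma}\label{lem:width}
If $0\preceq H\preceq I$ and $r(H)\le t-1$, then $I-H=GG^\tran$ for a matrix $G$ with $t$-sparse columns.
\end{lemma}

Let $N=V^\tran V$. Let $N_0$ have the same eigenvectors as $N$, with eigenvalues $\min(\mu_i,\mu_t)$. Then $N_0\preceq N$, and $N_0$ has the same column space as $V^\tran$. Moreover $N_0=\mu_t(I-H)$ with $H$ as in Lemma~\ref{lem:width}. So $N_0=GG^\tran$ for some $G$ with $t$-sparse columns. Put
\[
S'=SG,\qquad W=VN_0^+G .
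\]
Each column of $S'$ is $K$-sparse, so $(S',W)$ is a factorization at level $K$. We have
\[
S'W^\tran=SN_0N_0^+V^\tran=B,\qquad S'S'^\tran=SN_0S^\tran\preceq SNS^\tran=BB^\tran,
\]
and therefore $D(S',W)=0$. Finally $\|W\|_F^2=\tr(N_0^+N)=\rho_t$ and $\max\{1,r(B)\}\le r(V)\le\rho_t$. Theorem~\ref{thm:oracle} now gives
\begin{align}
&\EE\Bigl\{\|X\hat B-XB^*\|_F^2+\tfrac18\|\Proj_{XB}^\perp X\hat S\|_F^2+\tfrac12A\sigma^2\lambda_K\|\hat W\|_F^2\Bigr\}\notag\\
&\qquad\le\|XB-XB^*\|_F^2+C\sigma^2\rho_t\lambda_K. \label{levelfull}
\end{align}
The stated bound on $\rho_t$ follows from $\sum_i\mu_i=R$. \qed

\subsection{Proof of Theorem \ref{thm:comp}}

We use two results of \citet[Chapter 4]{GLS88} about a convex body with a known inscribed ball and a known circumscribed ball. Weak linear optimization and weak separation are equivalent in polynomial time. Given weak separation, a convex function that can be evaluated efficiently can be weakly minimized over the body in polynomial time. Here ``weak'' means up to an error $\delta$, at a cost polynomial in $\log(1/\delta)$. A weakly feasible point becomes feasible after a small move toward the centre of the inscribed ball.

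We first bound the domain. The empty factorization has value $\|Y\|_F^2$. Any factorization with no larger value satisfies
\[
\|XB\|_F\le2\|Y\|_F,\qquad \|XS\|_F^2\le D(S,W)+\|XB\|_F^2\le6\|Y\|_F^2,\qquad A\sigma^2\|W\|_F^2\le\|Y\|_F^2 .
\]
Projecting the columns of $S_T$, viewed as vectors indexed by $T$, onto the row space of $X_T$ does not change $F$. After this step $\|S\|_F^2\le6\|Y\|_F^2/\delta_0^2$, where $\delta_0$ is the smallest nonzero singular value of any $X_T$. For rational $X$, $\log(1/\delta_0)$ is bounded by a polynomial in the length of the input. So the infimum of $F$ is unchanged by the restriction $\|S\|_F^2+\|W\|_F^2\le\tau$, for a known $\tau$ of polynomial length.

The set $\{\Gamma_T\succeq0,\ \sum_T\tr\Gamma_T\le\tau\}$, with $\Gamma_T$ of order $|T|+m$, is a convex body. It has explicit inscribed and circumscribed balls and an efficient separation routine. Part (i) follows from Lemma~\ref{lem:convex}.

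For (ii), we first check the equivalence with \eqref{compact}. A factorization gives the feasible point $(SS^\tran,SW^\tran,WW^\tran)$, which has the same value. Conversely, given a feasible $(N,B,\Pi)$, write $N=SS^\tran$ with $K$-sparse columns and put $W=B^\tran N^+S$. The semidefinite constraint implies $SW^\tran=NN^+B=B$ and $WW^\tran=B^\tran N^+B\preceq\Pi$. So $F(S,W)$ is at most the value of $(N,B,\Pi)$. The objective in \eqref{compact} is convex by \eqref{maxform} below.

The set $\mathcal K_\tau=\{N\in\mathcal K:\tr N\le\tau\}$ is the convex hull of zero and the matrices $\tau ss^\tran$, with $s$ a $K$-sparse unit vector. The oracle therefore solves weak linear optimization over it. Since $K\ge2$, $\mathcal K$ contains every symmetric diagonally dominant matrix with nonnegative diagonal. So $\mathcal K_\tau$ contains the Frobenius ball of radius $\tau/(4p^2)$ about $\tau I/(2p)$, and we obtain weak separation for $\mathcal K_\tau$. This gives weak separation for the feasible set of \eqref{compact} restricted to $\tr N\le\tau$ and $\tr\Pi\le\tau$. That set is bounded, and it contains the ball of radius $\tau/\{4(p+m)^2\}$ about the point $(\tau I/(2p),0,\tau I/(2m))$. Minimizing over it to accuracy $\sigma^2$ proves (ii). \qed

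\subsection{Proof of Theorem \ref{thm:round}}

The following identities are known; see \citet{KT12} and \citet{DKM20}. We include a proof in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:dpp}
If $\cI$ is drawn with probability proportional to $\det(Z_\cI^\tran Z_\cI)$, then
\[
\EE\,\Proj_{Z_\cI}^\perp=(I+ZZ^\tran)^{-1},\qquad \EE|\cI|=\tr\{ZZ^\tran(I+ZZ^\tran)^{-1}\}.
\]
\end{lemma}

Put $\nu=\sigma^2\lambda_K/\varepsilon$ and $\Proj=\Proj_{XB^*}$, and condition on $(\hat S,\hat W)$. The matrix $M=ZZ^\tran(I+ZZ^\tran)^{-1}$ satisfies both $M\preceq I$ and $M\preceq ZZ^\tran$. Hence
\[
\EE(|\cI|\mid\hat S,\hat W)=\tr(\Proj M)+\tr(\Proj^\perp M)\le r(B^*)+\nu^{-1}\|\Proj^\perp X\hat S\|_F^2 .
\]
Next, $X\hat B=\nu^{1/2}Z\hat W^\tran$ and $X\hat B-X\tilde B=\Proj_{Z_\cI}^\perp X\hat B$. Since $Z^\tran(I+ZZ^\tran)^{-1}Z\preceq I$,
\[
\EE(\|X\hat B-X\tilde B\|_F^2\mid\hat S,\hat W)=\nu\tr\{\hat WZ^\tran(I+ZZ^\tran)^{-1}Z\hat W^\tran\}\le\nu\|\hat W\|_F^2 .
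\]
By \eqref{levelfull} with $B=B^*$, both $\EE\|\Proj^\perp X\hat S\|_F^2$ and $\EE\|X\hat B-XB^*\|_F^2$ are at most $C\sigma^2\rho_t\lambda_K$, and $\EE\|\hat W\|_F^2\le C\rho_t$. Taking expectations and applying the triangle inequality gives both claims. \qed

\subsection{Proof of Theorem \ref{thm:hard}}

We reduce from the following gap version of exact cover. Given $p$ subsets of $[n]$ and an integer $J$, distinguish the case where some $J$ of the sets partition $[n]$ from the case where no $\gamma J$ of them cover $[n]$. For every constant $\gamma$ this problem is NP-hard \citep[Proposition 6]{ABSS97}. Under the randomized gap exponential time hypothesis it cannot be solved in time $f(J)(np)^{o(J)}$ \citep{Man20}.

Let $X$ be the $n\times p$ incidence matrix, and let $\mathbf 1\in\RR^n$ be the vector of ones. If $\|Xb-\mathbf 1\|_2^2<1$, then every entry of $Xb$ is nonzero, and so the support of $b$ is a cover. In each part we simulate data, run the estimator, and accept if the nonzero rows of its output index a cover of size at most $\gamma J$. This never accepts a negative instance. It remains to show that it accepts with probability above $1/2$ when a partition $\mathcal J$ exists. Let $b^*\in\RR^p$ be the indicator of $\mathcal J$, so that $Xb^*=\mathbf 1$.

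For (i), take $m=1$, $\sigma=(np)^{-a}/2$ and $Y=\mathbf 1+E$. These data follow \eqref{model} with $B^*=b^*$, and $\sigma^2(np)^a<1$. So we accept with probability at least $2/3$.

For (ii), let $0<\tau\le1$, and take
\[
m=J+1,\qquad \sigma=5n\tau,\qquad \mu=\tau^2/2,\qquad Y=(\mathbf 1,0,\ldots,0)+E .
\]
Let $B^*$ have first column $b^*$ and remaining columns $\tau e_j$, $j\in\mathcal J$. The Gram matrix of its nonzero rows is the all-ones matrix plus $\tau^2I$. So the smallest eigenvalue of the cosine matrix is at least $\tau^2/(1+\tau^2)\ge\mu$. The mean of $Y$ differs from $XB^*$ by $\tau\|X_{\mathcal J}\|_F=\tau n^{1/2}$ in Frobenius norm. By Pinsker's inequality, the law of $Y$ is within total variation distance $\tau n^{1/2}/(2\sigma)\le1/10$ of \eqref{model}. Finally,
\[
\sigma^2(npm)^a\mu^{-1+\eta}\le50n^2(npm)^a\tau^{2\eta}<1
\]
when $1/\tau$ is a large enough polynomial in $npm$. So we accept with probability at least $2/3-1/10$. \qed

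\section{Proofs of Lemmas}
\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:convex}}

The matrices $B=\sum_TS_TW_T^\tran$ and $N=SS^\tran=\sum_TS_TS_T^\tran$ are linear in $(\Gamma_T)$. The quantities $\|W_T\|_F^2$ and $\|W_T\|_2^2$ are the trace and the largest eigenvalue of a diagonal block of $\Gamma_T$, so $\pen$ is convex. Since $\tr(M)_+=\max_{0\preceq Q\preceq I}\tr(QM)$,
\begin{equation}
\tr\{X(N-BB^\tran)X^\tran\}_++\|XB\|_F^2=\max_{0\preceq Q\preceq I}\Bigl\{\tr(QXNX^\tran)+\|(I-Q)^{1/2}XB\|_F^2\Bigr\}. \label{maxform}
\end{equation}
The right-hand side is a maximum of convex functions of $(N,B)$. The claim follows because
\[
F-\tfrac12\|XB\|_F^2=\|Y\|_F^2-2\langle Y,XB\rangle+\tfrac12\bigl(D+\|XB\|_F^2\bigr)+A\sigma^2\pen .
\]
\qed

\subsection{Proof of Lemma \ref{lem:noise}}

Fix $T$ with $q=r(Q_T)\ge1$. Write $Q_T=UU^\tran$ with $U\in\OO^{n\times q}$, and put $G=U^\tran E$. Let $g_s$ be the sum of the $s$ largest eigenvalues of $G^\tran G$. For $s\le\min(q,m)$, $g_s^{1/2}$ is the supremum of $\langle G,M\rangle$ over $q\times m$ matrices with $r(M)\le s$ and $\|M\|_F=1$. This set has a $1/4$-net, in Frobenius norm, of cardinality at most $36^{(q+m+1)s}$ \citep[Lemma 3.1]{CP11}.

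The difference between a point of the set and its nearest net point has rank at most $2s$. It is therefore a sum of two orthogonal matrices of rank at most $s$, whose norms add to at most $2^{1/2}/4$. It follows that $g_s^{1/2}$ is at most twice the maximum over the net. A union bound gives
\[
\EP\bigl[g_s>8\sigma^2\{(q+m+1)s\log36+x\}\bigr]\le e^{-x},\qquad x>0 .
\]
Take $x=2(\alpha_T+\beta_T)+s$, and sum over $s$ and $T$. By \eqref{charges}, the total probability is at most $e^{-2m}p^{-2}$. Since $q+m+1\le2\alpha_T$, outside this event we have
\[
g_s\le C_0\sigma^2(s\alpha_T+\beta_T)
\]
for all $T$ and all $s\le\min(q,m)$. The bound extends to all $s\le m$, because $g_s=g_q$ for $s>q$.

Let $\pi_1\ge\cdots\ge\pi_m$ be the eigenvalues of $WW^\tran$, and put $\pi_{m+1}=0$. By von Neumann's trace inequality and summation by parts,
\[
\|Q_TEW\|_F^2=\tr(G^\tran GWW^\tran)\le\sum_{s=1}^m(\pi_s-\pi_{s+1})g_s\le C_0\sigma^2\Bigl(\alpha_T\sum_{s=1}^m\pi_s+\beta_T\pi_1\Bigr).
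\]
\qed

\subsection{Proof of Lemma \ref{lem:width}}

Let $H$ have order $R$. The matrices $GG^\tran$ with $t$-sparse columns form a convex cone. By the spectral theorem, $H$ is a convex combination of orthogonal projections of rank at most $t-1$. So we may assume that $H=UU^\tran$ with $U\in\OO^{R\times s}$ and $s\le t-1$. The cases $s=0$ and $s=R$ are trivial.

Otherwise, for a set $\cI\subset[R]$ of size $s+1$, consider the minor of the matrix $(U,x)$ formed by the rows in $\cI$. It is a linear function $g_\cI^\tran x$ of $x\in\RR^R$, and $g_\cI$ is supported in $\cI$. By the Cauchy--Binet formula,
\[
\sum_{|\cI|=s+1}(g_\cI^\tran x)^2=\det\{(U,x)^\tran(U,x)\}=x^\tran(I-UU^\tran)x .
\]
Take the vectors $g_\cI$ as the columns of $G$. \qed

\subsection{Proof of Lemma \ref{lem:dpp}}

Expansion in principal minors gives $\det(I+ZZ^\tran)=\sum_\cI\det(Z_\cI^\tran Z_\cI)$. Apply this identity to the augmented matrix $(Z,v)$ and subtract the identity for $Z$. The result is
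\[
\det(I+ZZ^\tran)\,v^\tran(I+ZZ^\tran)^{-1}v=\sum_\cI\det(Z_\cI^\tran Z_\cI)\,\|\Proj_{Z_\cI}^\perp v\|_2^2
\]
for every $v$, which is the first claim. For the second, differentiate the logarithm of $\det(I+uZZ^\tran)=\sum_\cI u^{|\cI|}\det(Z_\cI^\tran Z_\cI)$ at $u=1$. \qed

\end{document}
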